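# Predicting entire many-body ground states from polylogarithmically many single copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground states prepared at some parameter values of a Hamiltonian can be used to predict the ground state at other values. For a fixed number $m$ of parameters, Che, Gneiting and Nori proposed positive kernels for this task, with a sample complexity polynomial in the number of qubits $n$ and in the inverse error $\varepsilon^{-1}$. We show that, for gapped lattice Hamiltonians depending analytically on their parameters, a learner with quantum memory improves both dependences exponentially. The learner does not know the Hamiltonian and receives one copy of the ground state at each training point. With $N=\mathrm{poly}(\gamma^{-1},\log\frac n\varepsilon)$ copies in total, where $\gamma$ is the gap, it prepares the entire ground state at any requested parameter value to trace distance $\varepsilon$. This holds in every spatial dimension, for every family with a unique gapped ground state. Polynomial dependence on $\gamma^{-1}$ and on $\log\frac n\varepsilon$ is necessary. In contrast, positive kernels need $\Omega((n/\varepsilon)^{m/2})$ samples, and learners that first convert the data to a classical record need $\Omega(n/\varepsilon)$. The general guarantee concerns the number of copies, not the running time.

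## I. Introduction

Preparing a many-body ground state is expensive, and a phase diagram contains a continuum of them. Learning theory offers a way to share this cost: prepare a few states and generalize to the rest. Rigorous guarantees were given by Huang *et al.* [2] and strengthened in [3–5]. These works predict local observables.

Che, Gneiting and Nori [1] set a more demanding goal for a fixed number of parameters. The prediction should be the state itself. It should be a physical density operator, accurate at every parameter value, and cheap to make precise. Their predictor mixes the training states with a positive kernel, and its error is measured entrywise.

An entrywise error says little about a state of many qubits, because all entries may be exponentially small. The error that controls every experiment is the trace distance. In that metric the orthogonality catastrophe intervenes. Ground states at parameter distance $s$ typically have fidelity $e^{-\Theta(ns^2)}$. With far fewer than $n^{m/2}$ training points, most targets are almost orthogonal to every training state. This suggests that polynomially many samples are unavoidable.

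We prove that polylogarithmically many single copies suffice. The learner never obtains an accurate description of the target. Instead, it transforms the training copies jointly into copies at other parameter values, one of which is the requested value.

## II. Setting and model

Consider $n$ qubits on a finite subset of $\mathbb Z^d$. Distances are in the $\ell_\infty$ norm, and $B(v,r)$ is the set of sites within distance $r$ of $v$. A Hamiltonian $H=\sum_vH_v$ is *admissible* if $H_v$ is supported in $B(v,r_0)$, $\|H_v\|\le1$, and $H$ has a unique ground state with gap at least $\gamma\in(0,1]$.

An *admissible family* $F$ assigns an admissible Hamiltonian $H_F(x)$ to each $x\in\mathcal X=[0,1]^m$. Each term must extend holomorphically, with norm at most one, to the points of $\mathbb C^m$ within distance $a$ of $\mathcal X$. After rescaling, this includes Hamiltonians that are affine in their couplings. We write $\psi_F(x)$ for the ground state and $\rho_F(x)$ for its density operator.

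The numbers $d,m,r_0,a$ are constants, while $\gamma$ may depend on $n$. The learner knows these numbers and the lattice, but not $F$. It receives points $x_1,\dots,x_N$ and one copy of each $\rho_F(x_i)$. On a query $x$, it applies a quantum channel and outputs the $n$-qubit state

$$\sigma_N(x)=\mathcal E_x\big(\rho_F(x_1)\otimes\cdots\otimes\rho_F(x_N)\big).\tag{1}$$

This prediction is exactly positive and has unit trace. The channel may consume the copies, so $N$ is the cost of answering one query, which can be chosen after the data are collected.

## III. Moment-preserving kernels

The estimator of [1] has the form $\sum_iw_i\rho_F(x_i)$ with $w_i\ge0$. We use kernel weights to specify how the training points *move*. Given points $y_0,y_1,\dots,y_k$, we require real weights with two properties.

(I) *Reproduction:* $\sum_{i=1}^kw_i\,p(y_i)=p(y_0)$ for all polynomials $p$ of degree at most $K$.

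(II) *Smallness:* $\sum_iw_i^2\ll1$.

Move $y_0$ to the query, and let the other points recoil according to

$$\dot y_i=-w_i\,\dot y_0 .\tag{2}$$

By (I), the low moments of the point set are conserved. By (II), the recoil is small.

Two collections of pure states are related by a unitary when their overlaps agree. For two candidate families $F,F'$, the overlap of the training data is $\prod_i\langle\psi_F(y_i)|\psi_{F'}(y_i)\rangle$. If the logarithm of each factor were a low-degree polynomial in $y_i$, this product would be conserved under (2). The size of the system would enter only as a prefactor in the polynomial approximation error, so a degree polylogarithmic in $n/\varepsilon$ would be enough.

Many-body overlaps can vanish, and entrywise agreement of overlaps is not sufficient for approximate conversion. Appendix B overcomes both difficulties using only locality and the gap.

## IV. Results

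**Theorem 1 (Learning entire ground states from single copies).**

**Given:** An unknown admissible family $F$, and one copy of $\rho_F(x_i)$ at each of $N$ points drawn independently from a density on $\mathcal X$ that is bounded below by a positive constant.

**Goal:** For $0<\varepsilon,\delta<1$, achieve

$$\sup_{x\in\mathcal X}\ \tfrac12\|\sigma_N(x)-\rho_F(x)\|_1\le\varepsilon\tag{3}$$

with probability at least $1-\delta$ over the training points.

**Result (Sample complexity):** There are channels $\mathcal E_x$, independent of $F$, that achieve this with

$$N=\mathrm{poly}\Big(\frac1\gamma,\ \log\frac n\varepsilon\Big)\,\log\frac2\delta .\tag{4}$$

The degree of the polynomial depends only on $d,m,r_0,a$. The same event of probability $1-\delta$ works for all admissible families.

No translation invariance, frustration-freeness or local topological order condition is assumed, and the phase need not contain a product state. For a constant gap, $N$ is polylogarithmic in $n/\varepsilon$. Across a critical point where the finite-size gap is $1/\mathrm{poly}(n)$, it is $\mathrm{poly}(n,\log\varepsilon^{-1})$.

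**Theorem 2 (Lower bounds).**

**Given:** $n\ge m$, $\gamma\le1/4$, $\varepsilon\le1/10$, and any $N\ge1$ training points.

**Goal:** Achieve (3) for all admissible families.

**Result (Sample complexity):**

1. Every learner needs $N=\Omega\big(\log^m\frac n\varepsilon+\gamma^{-4/5}\big)$.
2. A learner that measures the copies, even jointly, and prepares its output from the classical outcome needs $N=\Omega(n/\varepsilon)$.
3. A predictor $\sum_iw_i\rho_F(x_i)$ with $w_i\ge0$ needs $N=\Omega((n/\varepsilon)^{m/2})$, even if the weights depend on $F$.

The optimal number of copies is therefore $(\gamma^{-1}+\log\frac n\varepsilon)^{\Theta(1)}$. The proofs are in Appendices B and C.

## V. Comparison with existing results

Reference [1] assumes only continuity and produces a classical estimate. Theorem 1 assumes more and uses quantum memory. Theorem 2 shows that, even under our assumptions, neither a better positive kernel nor a better measurement can give polylogarithmic scaling.

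References [3–5] allow extensively many parameters and need $O(\log n)$ or $O(1)$ training points for local observables. Their cost is quasi-polynomial in $\varepsilon^{-1}$, or polynomial for fixed $m$ [5]. Theorem 1 controls all observables, including global ones, at polylogarithmic cost in $\varepsilon^{-1}$. This is compatible with shot noise because the output is a state rather than a numerical estimate. Methods that learn a classical description of the Hamiltonian or of the map $x\mapsto\rho_F(x)$, such as [8], are subject to Theorem 2(2).

The closest accuracy scaling is due to Duan, Mo and Luo [6], in the setting of eigenvector continuation [7]. They bound the energy-density error using $O(\log^m\varepsilon^{-1})$ sampled wavefunctions. Their method uses the wavefunctions explicitly, together with the target Hamiltonian, and this guarantee requires samples within distance $O(n^{-1/2})$ of the target. At constant gap, our training points are spaced by $1/\mathrm{polylog}(n/\varepsilon)$.

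When the Hamiltonian is available, one copy can be transported quasi-adiabatically [10–12]. Our learner has no such access. Advantages of coherent over measurement-based inference were established for other tasks by Li, Theil, Harrow and Chuang [9].

## VI. Explicit demonstration

For noninteracting qubits and chosen training points, the learner is a simple circuit. Take $m=1$ and one site with Hamiltonian $h(x)$. Choose an interval $[x_c-s,x_c+s]\subset\mathcal X$, with $s$ a small constant times $\gamma$, so that $\|h(z)-h(x_c)\|\le\gamma/16$ for $|z-x_c|\le2s$.

The Riesz projector on a circle of radius $\gamma/2$ around the ground energy then changes by at most $1/7$. Hence the ground state has a holomorphic representative $\phi(z)$ with $\langle\phi(x_c)|\phi(z)\rangle=1$ and $1\le\|\phi(z)\|^2\le5/4$. For odd $k$ and $\theta_j=2\pi j/k$, put

$$\Psi(\theta)=\bigotimes_{j=0}^{k-1}\phi\big(x_c+s\cos(\theta+\theta_j)\big)=\sum_{q\in\mathbb Z}\Psi_qe^{iq\theta}.$$

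Shifting the contour to $\operatorname{Im}\theta=\pm1$ gives $\|\Psi_q\|\le(5/4)^{k/2}e^{-|q|}$. The cyclic shift $T$ of the registers satisfies $T\Psi(\theta)=\Psi(\theta+\theta_1)$, so $T\Psi_q=e^{iq\theta_1}\Psi_q$. Define

$$U_\theta=\frac1k\sum_{j=0}^{k-1}D_k(\theta-\theta_j)\,T^j,\qquad D_k(\theta)=\sum_{|q|<k/2}e^{iq\theta}.\tag{5}$$

For $|q|<k/2$, this operator acts as $e^{iq\theta}$ on the eigenspace $T=e^{iq\theta_1}$. It is therefore unitary, and

$$\|U_\theta\Psi(0)-\Psi(\theta)\|\le2\sum_{|q|>k/2}\|\Psi_q\|\le4e^{-k/3}.$$

Register $0$ now holds the ground state at $x_c+s\cos\theta$, to trace distance $4e^{-k/3}$. Phase estimation of $T$ implements $U_\theta$ with $\mathrm{poly}(k)$ gates.

Apply this at every site and, on a tensor grid, one coordinate at a time. The total error is at most $4nmk^{m-1}e^{-k/3}$. Thus $N=O(\gamma^{-m}\log^m\frac n\varepsilon)$ suffices. For constant gap this is optimal, since the proof of Theorem 2(1) uses noninteracting families.

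If the cross terms between different powers of $T$ are dropped, the output is a mixture with weights $D_k(\theta-\theta_j)^2/k^2$. These are exactly the Fejér weights of [1]. The positive kernel is thus the decohered form of a unitary Dirichlet kernel.

## VII. Conclusion

Polylogarithmically many single copies suffice to prepare any state of an unknown analytic family with a constant gap and a fixed number of parameters. This remains true when the target is nearly orthogonal to every training state.

For interacting systems, the proof gives no efficient circuit: it uses an exhaustive search and a minimax argument. Finding an efficient implementation and the optimal degree in (4) remain open.

## Appendix A: List of symbols

| Symbol | Description |
|---|---|
| $\lambda$ | $\lceil\lambda_0+\gamma^{-1}+\log(n/\varepsilon)\rceil$, with $\lambda_0$ a large constant |
| $K,\ \ell$ | Expansion order $\lambda^2$ and truncation length $\lambda^5$ |
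| $X^{+L}$ | Sites within distance $L$ of the set $X$ |
| $\Delta_R(\psi,\chi)$ | Largest trace norm of the difference of the marginals on a ball of radius $R$ |
| $\mathcal J,\ \mathcal I$ | Spectral filters |
| $\Omega$ | Reference ground state |
| $\lVert\cdot\rVert_*,\ \circ$ | Factorization norm and entrywise product of kernels |

## Appendix B: Proof of Theorem 1

### 1. Setting and summary of main ideas

The learner first measures some copies to find a gapped ground state $\Omega$ that is *locally* close to the target (Lemma 3). Every candidate consistent with $\Omega$ is, to high *global* accuracy, a weak local evolution of $\Omega$ (Lemma 2). Overlaps of such evolutions obey a differential equation with analytic coefficients (Lemma 5). The motion (2) cancels these coefficients, and a conversion criterion supplies the channel (Lemma 4).

**Notation and definitions.** Constants $C,c>0$ depend only on $d,m,r_0,a$ and may change between occurrences. A quantity is *polynomial* if it is at most $\lambda^C$, and an *inverse polynomial* is a number $\lambda^{-C}$. A quantity is *negligible* if it is at most $e^{-c\lambda^2}$. We write $\approx$ for equality up to a negligible error in norm.

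Since $n\le e^\lambda$, negligible quantities stay negligible under square roots and under multiplication by fixed powers of $n$ and $\lambda$. The constant $\lambda_0$ is chosen last.

We use three published results.

* **Filter function** [11]. There is a real even function $\xi$ with $\int\xi=1$ and $|\xi(t)|\le Ce^{-\sqrt{|t|}}$, whose Fourier transform vanishes outside $(-1,1)$.
* **Lieb–Robinson bound** [13]. If $O$ is supported in $X$, then deleting the terms of $H$ not supported in $X^{+L}$ changes $\tau_t(O)=e^{itH}Oe^{-itH}$ by at most $Cn^2\|O\|e^{C|t|-cL}$.
* **Hypothesis selection** [14, Theorem 1.5]. Suppose one of $M$ known states is within $\nu$ of an unknown state in trace norm. Then $\mathrm{poly}(\log M,\nu^{-1})$ copies suffice to find one within $5\nu$, with probability at least $0.9$.

**Filters.** Let $\xi_\gamma(t)=\gamma\xi(\gamma t)$, and let $\Xi_\gamma$ be the odd function equal to $-\int_t^\infty\xi_\gamma$ for $t>0$. For an admissible $H$ with ground state $\psi$ and ground energy $E$, define, following [10, 11],

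$$\mathcal J(O)=\int\xi_\gamma(t)\tau_t(O)\,dt,\qquad \mathcal I(O)=\int\Xi_\gamma(t)\tau_t(O)\,dt .$$

These maps preserve Hermiticity and have norms at most $C$ and $C\lambda$. Integration by parts and the gap give

$$O=\mathcal J(O)+i[H,\mathcal I(O)],\qquad \mathcal J(O)\psi=\langle O\rangle_\psi\,\psi .\tag{B1}$$

For $O$ supported in $X$ and $L\ge\ell$, define $\mathcal J_L(O)$ and $\mathcal I_L(O)$ by keeping only times $|t|\le cL$ and terms of $H$ supported in $X^{+L}$. These operators are supported in $X^{+L}$. By the first two cited results, the truncation errors are at most

$$e^{-c\sqrt{L/\lambda}}\,\|O\|,\tag{B2}$$

which is negligible for $L=\ell$.

Along a smooth path of admissible Hamiltonians, differentiate $H\psi=E\psi$ and apply (B1) to $\dot H$. For a suitable choice of phase, this gives

$$\dot\psi=-i\,\mathcal I(\dot H)\,\psi .\tag{B3}$$

**Weak evolutions.** An *$(r,\beta)$-evolution* is the time-one propagator of a Hamiltonian $\sum_vG_v(t)$, where $G_v(t)$ is supported in $B(v,r)$ and has norm at most $\beta$. Its inverse is also an $(r,\beta)$-evolution. For such a $W$ and $O$ supported in $B(v,R)$,

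$$\|W^\dagger OW-O\|\le2\beta(2R+2r+1)^d\|O\|.\tag{B4}$$

Moreover, suppose $4\beta(2R+4Kr+1)^d\le1$. Truncating the nested-commutator expansion before order $K$ then approximates $W^\dagger OW$, within $2^{-K}\|O\|$, by an operator supported in $B(v,R+2Kr)$. This approximation is Hermitian when $O$ is.

### 2. Local projectors and clustering

**Lemma 1.** *Let $\psi$ be the ground state of an admissible Hamiltonian. Let $O$ be Hermitian and supported in $X$, with $\|O\|\le1$, and let $L\ge\ell$. There is a projector $P$ supported in $X^{+4L}$ such that*

$$\|(1-P)\psi\|+\|P(O-\langle O\rangle_\psi)P\|\le e^{-c\sqrt{L/\lambda}} .\tag{B5}$$

*If $Y$ is the complement of $X^{+4L}$, the marginals of $\psi$ satisfy*

$$\|\rho_{XY}-\rho_X\otimes\rho_Y\|_1\le4^{|X|}e^{-c\sqrt{L/\lambda}} .\tag{B6}$$

*Proof.* Let $\eta$ be the error factor in (B2). As in [15], put $h_v=\mathcal J_L(H_v)-\langle H_v\rangle_\psi$. Since $\mathcal J(H)=H$,

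$$\|h_v\psi\|\le\eta,\qquad \Big\|H-E-\sum_vh_v\Big\|\le n\eta.\tag{B7}$$

Put $\tilde O=\mathcal J_L(O)-\langle O\rangle_\psi$ and $A=\mathcal I_L(O)$. Then $\|\tilde O\psi\|\le\eta$. Up to an error $Cn\lambda\eta$,

$$O-\langle O\rangle_\psi=\tilde O+{\sum_v}'\,i[h_v,A],$$

where the sum runs over the $h_v$ whose supports meet $X^{+L}$.

The positive operator $\tilde O^2+\sum'_vh_v^2$ is supported in $X^{+4L}$ and has expectation at most $(n+1)\eta^2$. Let $P$ be its spectral projector on $[0,\eta]$. Then $\|(1-P)\psi\|^2\le(n+1)\eta$. Also $\|\tilde OP\|\le\sqrt\eta$, and $\|h_vP\|\le\sqrt\eta$ for each $v$ in the sum. This proves (B5).

Any operator $O'$ on $Y$ commutes with $P$. Inserting $P$ next to both copies of $\psi$ therefore bounds $|\langle(O-\langle O\rangle_\psi)O'\rangle_\psi|$ by $Ce^{-c\sqrt{L/\lambda}}\|O'\|$. Expanding in the $4^{|X|}$ Pauli operators on $X$ gives (B6). ∎

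Equation (B6) is a weak form of the clustering theorem [16].

### 3. From local closeness to a weak evolution

**Lemma 2.** *There are polynomial lengths $r,R$ with the following property. For every inverse polynomial $\beta$ there is an inverse polynomial $\nu$ such that, if $\psi$ and $\Omega$ are ground states of two admissible Hamiltonians and $\Delta_R(\psi,\Omega)\le\nu$, then $\psi\approx W\Omega$, up to a phase, for some $(r,\beta)$-evolution $W$.*

The two Hamiltonians need not be close, and no gapped path between them is assumed.

*Proof.* Take $r=16K\ell$, $r'=5Kr$ and $R=r_0+Kr'$. We may decrease $\beta$ during the proof. Let $H$ be the Hamiltonian of $\Omega$, with ground energy $E$. The filters written below are those of $H$.

*Step 1: $\psi$ is almost an eigenvector of a weak perturbation of $H$.* Take the operators $h_v$ of (B7) for $\Omega$, with $L=\ell$. Local closeness gives $\langle h_v^2\rangle_\psi\le C\nu$. Apply Lemma 1 to the state $\psi$ and a constant multiple of $h_v^2$. It gives projectors $P_v$ with $P_v\psi\approx\psi$ and $\|h_vP_v\|\le C\sqrt\nu$. Set

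$$V=\sum_v\big[h_v-(1-P_v)h_v(1-P_v)\big].$$

The $v$th term is supported in $B(v,6\ell)$ and has norm at most $C\sqrt\nu$. By (B7),

$$(H-V-E)\psi\approx0.\tag{B8}$$

*Step 2: Rotate the perturbation so that it preserves $\Omega$.* This is a local Schrieffer–Wolff construction, in the spirit of [17].

For a sum of local terms $A=\sum_XA_X$, put $|A|=\max_v\sum_{X\ni v}\|A_X\|$, so that $\|A\|\le n|A|$. Commutators and truncated filters are taken term by term. For terms of diameter at most $r$, we have $|[A,A']|\le4(r+1)^d|A||A'|$. The maps $\mathcal J_\ell$ and $\mathcal I_\ell$ increase diameters by at most $2\ell$ and increase $|\cdot|$ by at most a polynomial factor.

Starting from $V_0=V$, define

$$Y_j=V_j-\sum_{p=1}^{j}i[Z_p,S_{j-p}],\qquad S_j=\mathcal I_\ell(Y_j),$$

$$Z_{j+1}=-\frac{\mathcal J_\ell(Y_j)}{j+1},\qquad V_{j+1}=\frac1{j+1}\sum_{p=0}^ji[V_p,S_{j-p}].$$

Assign degree $j+1$ to $V_j,Y_j,S_j,Z_{j+1}$. Degrees add in every commutator. By induction, a quantity of degree $p\le K$ has terms of diameter at most $(16p-2)\ell$ and satisfies

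$$|\cdot|\le\Lambda^{2p-1}|V|^p,$$

where $\Lambda$ is polynomial and independent of $\nu$. Choose $\nu$ so small that $\Lambda^2|V|\le\min(1,\beta)/2$.

Let

$$S(t)=\sum_{j<K}t^jS_j,\qquad \tilde V(t)=\sum_{j<K}t^jV_j,\qquad Z(t)=\sum_{j=1}^Kt^jZ_j .$$

For $t\in[0,1]$ we have $|S(t)|,|Z(t)|\le\beta$. The recursion and (B1) give

$$\partial_t\tilde V\approx i[\tilde V,S],\qquad \partial_tZ\approx i[H+Z,S]-\tilde V .$$

Apart from filter truncations, the errors consist of at most $K^2$ commutators of total degree above $K$. Each has norm at most $n\lambda^C2^{-K}$.

Solve $\partial_tW=iWS$ with $W(0)=1$. The first equation gives $W\tilde VW^\dagger\approx V$. The second then gives $\partial_t[W(H+Z)W^\dagger]\approx-V$. From now on set $t=1$. Then $W$ is an $(r,\beta)$-evolution, and

$$W(H+Z)W^\dagger\approx H-V.$$

By (B8), $\chi=W^\dagger\psi$ is an eigenvector of $H+Z$ up to a negligible error. So is $\Omega$, because $Z$ is a sum of operators filtered by $\mathcal J_\ell$. Hence, for every $A$ of polynomial norm,

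$$\langle[H+Z,A]\rangle_\chi\approx0\approx\langle[H+Z,A]\rangle_\Omega.\tag{B9}$$

*Step 3: $\chi$ and $\Omega$ agree.* Write $e(s)=\Delta_s(\chi,\Omega)$. By (B4), $e(R)\le\nu+\lambda^C\beta$. In this step, the exponent in $\lambda^C$ does not depend on $\beta$ or $\nu$.

Let $s+r'\le R$, and let $O$ be Hermitian and supported in $B(v,s)$, with $\|O\|\le1$. Put $\tilde O=\mathcal J_\ell(O)-\langle O\rangle_\Omega$ and $A=\mathcal I_\ell(O)$. Equations (B1) and (B9), with $\langle[H,A]\rangle_\Omega=0$, imply

$$\langle O\rangle_\chi-\langle O\rangle_\Omega\approx\langle\tilde O\rangle_\chi-\big(\langle i[Z,A]\rangle_\chi-\langle i[Z,A]\rangle_\Omega\big).\tag{B10}$$

The bracket has modulus at most $\lambda^C\beta\,e(s+r')$. We show that the first term is *quadratic* in $e(s+r')$.

We have $\|\tilde O\Omega\|\le\eta$ with $\eta$ negligible. Let $\Pi$ be the spectral projector of $|\tilde O|$ above $\sqrt\eta$, and put $p=\langle\Pi\rangle_\chi$. Then

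$$\|\Pi\Omega\|\le\sqrt\eta,\qquad |\langle\tilde O\rangle_\chi|\le Cp+\sqrt\eta,\qquad p\le e(R)+\eta\le\tfrac12 .$$

There is a projector $P$, supported in $B(v,s+r')$, with

$$P\chi\approx\chi,\qquad P\Pi P\approx pP.$$

To obtain it, localize $W\Pi W^\dagger$ as described after (B4), and apply Lemma 1 to $\psi$ and this operator. Conjugate the resulting projector back and localize again. The spectrum of the result is negligibly close to $\{0,1\}$, so it can be rounded to a projector with the same support. The final radius is at most $s+4Kr+5\ell\le s+r'$.

Now test the two states with

$$O'=\Pi P(1-\Pi)+(1-\Pi)P\Pi .$$

This operator is off-diagonal with respect to $\Pi$, so $\|O'\|^2\le\|\Pi P\|^2\approx p$. Also $\langle O'\rangle_\Omega\approx0$, whereas

$$\langle O'\rangle_\chi=2\operatorname{Re}\langle\Pi P\rangle_\chi-2\|P\Pi\chi\|^2\approx2p-2p^2\ge p.$$

Up to negligible errors, it follows that $p\le e(s+r')\sqrt p$, and hence $p\le e(s+r')^2$.

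Substituting in (B10), and taking $\beta$ and $\nu$ small enough, gives

$$e(s)\le\big(Ce(R)+\lambda^C\beta\big)\,e(s+r')+e^{-c\lambda^2}\le\tfrac12e(s+r')+e^{-c\lambda^2},$$

uniformly in $s$. Iterating $K$ times shows that $e(r_0)$ is negligible. Finally, the gap gives

$$1-|\langle\Omega|\chi\rangle|^2\le\gamma^{-1}\big(\langle H\rangle_\chi-E\big)\le\lambda n\,e(r_0).$$

Thus $\chi\approx\Omega$ up to a phase. ∎

### 4. Learning a reference state

Ordinary tomography on a ball of radius $R$ costs $e^{\Theta(R^d)}$ copies. The gap removes this cost.

**Lemma 3.** *Let $R$ be polynomial and $\nu$ an inverse polynomial. Polynomially many training copies, at any points within a sufficiently small inverse polynomial distance of $x$, suffice to find an admissible Hamiltonian whose ground state $\Omega$ satisfies $\Delta_R(\psi_F(x),\Omega)\le\nu$, except with negligible probability.*

*Proof.* Fix $X=B(v,R)$, and put $b=|X|$ and $\nu'=\nu/30$. We first show that the marginals on $X$ of all admissible ground states have a $\nu'$-net in trace norm of size $e^{\lambda^C}$.

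Put $\zeta=4^{-b}\nu'/2$ and $\theta=4^{-b}\zeta/20$. Choose a polynomial $L$ for which the error factor in (B2) is at most $\theta$. Divide the Hamiltonians into classes by rounding their terms in $X^{+L}$ to precision $e^{-\lambda^C}$. By Duhamel's formula, we can arrange that $\mathcal J_L(O)$ varies by at most $\theta$ within a class, for every Pauli operator $O$ on $X$. The logarithm of the number of classes is polynomial.

Fix a class, and let $\hat O=\mathcal J_L(O)$ for one representative. Every ground state $\psi$ in the class obeys

$$\|(\hat O-\langle O\rangle_\psi)\psi\|\le2\theta .$$

Take a unit vector $f\in L^2(\mathbb R)$ supported in $[-\zeta,\zeta]$ with $\|f'\|_2\le2/\zeta$; a normalized half-period of a cosine will do. The map $\phi\mapsto f(\cdot-\hat O)\phi$ is an isometry that records $\hat O$ in a pointer. By the spectral theorem, it sends $\psi$ to within $4\theta/\zeta$ of $\psi\otimes f(\cdot-\langle O\rangle_\psi)$.

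Apply all $4^b$ of these isometries and read the pointers. The total vector error is at most $1/5$. So, with probability above $1/2$, every reading is within $\zeta$ of the corresponding $\langle O\rangle_\psi$.

Marginals more than $\nu'$ apart differ by more than $2\zeta$ on some Pauli operator. Consider any $N_0$ states of the class whose marginals on $X$ are pairwise more than $\nu'$ apart. The procedure above gives a measurement $\{E_j\}$ on $X^{+L}$ that identifies each of them with probability above $1/2$. Therefore

$$N_0/2\le\sum_j\operatorname{Tr}E_j\le2^{|X^{+L}|}.$$

Maximal separated sets, one for each class, form the required net.

Hypothesis selection now estimates the marginal of $\psi_F(x)$ within $5\nu'$ from a batch of polynomially many copies. By (B2)–(B4),

$$\Delta_R(\psi_F(y),\psi_F(x))\le\lambda^C\|y-x\|_\infty+e^{-c\lambda^2}.$$

Copies at sufficiently nearby points can therefore be used instead, with success probability at least $0.8$ per batch. Run $K$ batches and select an estimate within $10\nu'$ of a majority of the estimates. By Hoeffding's inequality, it is within $15\nu'$ of the true marginal except with negligible probability.

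The balls $B(v,R)$ split into $(2R+1)^d$ collections of pairwise disjoint balls, and balls in one collection can share the same copies. A union bound covers all $n$ balls. Output any admissible Hamiltonian whose ground state matches every estimate within $15\nu'$, or a fixed default if there is none. On the successful event, $H_F(x)$ is one such choice, and every choice satisfies the claim. ∎

### 5. Bounding overlap kernels

For a kernel $M(F,F')$ on a finite index set, define the factorization norm

$$\|M\|_*=\inf\Big\{\max_F\|a_F\|\,\max_{F'}\|b_{F'}\|\ :\ M(F,F')=\langle a_F|b_{F'}\rangle\Big\}.$$

Direct sums give the triangle inequality, and tensor products give $\|M\circ M'\|_*\le\|M\|_*\|M'\|_*$. Gram kernels of unit vectors have norm one. The norm is invariant under conjugate transposition and under multiplication of rows or columns by phases.

For kernels, $\approx$ refers to this norm. **No estimate below depends on the size of the index set.** The next lemma is a standard criterion from the theory of state conversion [18].

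**Lemma 4.** *Let $\{\Psi_F\}$ and $\{\Phi_F\}$ be unit vectors in a finite-dimensional space, with Gram kernels differing by at most $\zeta\le1$ in $\|\cdot\|_*$. Then a single channel maps every $\Psi_F$ to a state $\sigma_F$ with $\langle\Phi_F|\sigma_F|\Phi_F\rangle\ge1-\zeta$.*

*Proof.* Fix a probability distribution $\pi$, and consider

$$\sum_F\sqrt{\pi_F}\,|F\rangle|\Psi_F\rangle\qquad\text{and}\qquad\sum_F\sqrt{\pi_F}\,|F\rangle|\Phi_F\rangle.$$

Their first marginals differ by at most $\zeta$ in trace norm, by $\|A^\dagger B\|_1\le\|A\|_2\|B\|_2$. Uhlmann's theorem gives a unitary $U$ with $\sum_F\pi_F\operatorname{Re}\langle\Phi_F|U|\Psi_F\rangle\ge1-\zeta/2$. Its average fidelity is at least $1-\zeta$. Average fidelity is bilinear in $\pi$ and the channel, so the minimax theorem finishes the proof. ∎

**Lemma 5.** *For every polynomial $r$ there are a polynomial $R'$ and an inverse polynomial $\beta$, with $\beta(2R'+1)^d\le1/10$, such that the following holds.*

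*Let $\Omega$ be an admissible ground state, and let $\phi_F=W_F\Omega$ for $(r,\beta)$-evolutions $W_F$. For a site $u$, let $\phi_F^u$ be obtained by keeping only the generators $G_v$ with $v\in B(u,R')$. If the operators $O_F$ are supported in $B(u,r)$ and have polynomial norm, then, as kernels,*

$$\langle\phi_F|O_{F'}|\phi_{F'}\rangle\approx\frac{\langle\phi_F^u|O_{F'}|\phi_{F'}^u\rangle}{\langle\phi_F^u|\phi_{F'}^u\rangle}\ \langle\phi_F|\phi_{F'}\rangle .\tag{B11}$$

*Proof.* Let $b=(2K+1)(2r+1)^d$. Choose a polynomial $L$ such that (B6) is at most $e^{-2\lambda^4}$ whenever $|X|\le b$. Set $s=4L+2r$, $R'=(2K+1)s$ and $\mathcal B=B(u,R')$, and choose $\beta$ as in the statement.

The Dyson series gives $\|\phi_F^u-\Omega\|\le e^{1/10}-1$. So the denominator in (B11) is within $1/4$ of the all-ones kernel. A Neumann series for the product $\circ$ gives

$$\big\|\,1/\langle\phi_F^u|\phi_{F'}^u\rangle\,\big\|_*\le2.\tag{B12}$$

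Take two copies of the system. Let $\mathcal U_F$ be generated by $G_v\otimes1+1\otimes G_v$ for $v\in\mathcal B$, and by $G_v\otimes1$ for $v\notin\mathcal B$. Then $\mathcal U_F\Omega^{\otimes2}=\phi_F\otimes\phi_F^u$. By (B12), it is enough to prove that

$$\Theta(F,F')=\langle\Omega^{\otimes2}|\,\mathcal U_F^\dagger\,(O_{F'}\otimes1-1\otimes O_{F'})\,\mathcal U_{F'}\,|\Omega^{\otimes2}\rangle$$

is negligible.

For $A\subset\mathcal B$, let $\mathcal U_F^A$ be the evolution with the generators in $\mathcal B\setminus A$ switched off. Put

$$\hat{\mathcal U}_F^A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\,\mathcal U_F^{A'},\qquad\text{so that}\qquad \mathcal U_F=\sum_{A\subset\mathcal B}\hat{\mathcal U}_F^A .$$

Work in the interaction picture of the generators outside $\mathcal B$. Then $\hat{\mathcal U}_F^A$ collects the Dyson terms in which exactly the sites of $A$ occur. Its norm is at most $(e^{2\beta}-1)^{|A|}\le(3\beta)^{|A|}$. The terms with $|A|>K$ therefore have total norm at most $2^{-K}(1+6\beta)^{|\mathcal B|}$, which is negligible.

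Up to a negligible kernel, $\Theta$ is thus a signed sum of at most $(2|\mathcal B|+1)^{2K}=e^{O(\lambda^2\log\lambda)}$ kernels of the same form. In each, $\mathcal U_F$ and $\mathcal U_{F'}$ are replaced by $\mathcal U_F^{A}$ and $\mathcal U_{F'}^{A'}$, with $|A|,|A'|\le K$.

Fix such $A,A'$. One of the $2K+1$ shells

$$\{v:\ js<\operatorname{dist}(u,v)\le(j+1)s\},\qquad 0\le j\le2K,$$

misses $A\cup A'$. Both evolutions factor into parts inside and outside this shell. The inner parts and $O_{F'}$ act on a set $X$ of at most $b$ sites. The outer parts act on the complement $Y$ of $X^{+4L}$. These sets do not depend on $F,F'$.

By (B6) and Uhlmann's theorem, after adding an ancilla, $\Omega$ is within $e^{-\lambda^4}$ of a purification of $\rho_X\otimes\rho_Y$. Replacing $\Omega$ by this purification changes the bra and ket vectors by at most $\lambda^Ce^{-\lambda^4}$, uniformly in $F,F'$. Hence it changes the kernel by at most $\lambda^Ce^{-\lambda^4}$ in $\|\cdot\|_*$.

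After the replacement, each entry is the product of an inner and an outer expectation. The inner one vanishes: exchanging the two copies of $X$ fixes $\rho_X^{\otimes2}$ and both inner evolutions, but changes the sign of $O_{F'}\otimes1-1\otimes O_{F'}$. Summing the errors over all the kernels proves the lemma. ∎

### 6. Bounding the prediction error with polylogarithmic sample complexity

Fix the query $x$. Choose the scales in the following order:

1. Take $r,R$ from Lemma 2.
2. Take $R',\beta$ from Lemma 5.
3. Take $\nu$ from Lemma 2, for strength $\beta/2$.

The learner first uses Lemma 3 to obtain $\Omega$. Let $\mathcal F_\Omega$ be the set of admissible families with $\Delta_R(\psi_F(x),\Omega)\le\nu$. It contains the true family except with negligible probability. We construct a channel on unused copies that works for all of $\mathcal F_\Omega$. For now, restrict to an arbitrary finite subset.

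**An analytic equation for the overlaps.** By Lemma 2, $\psi_F(x)\approx W_F\Omega$ up to a phase, where $W_F$ is an $(r,\beta/2)$-evolution. For each site $u$ and coordinate $\alpha$, define

$$D_{F,u,\alpha}(z)=\mathcal I_\ell\big(\partial_\alpha H_{F,u}(z)\big),$$

with the truncated filter computed from $H_F(z)$. This operator is supported in $B(u,2\ell)\subset B(u,r)$ and is Hermitian for $z\in\mathcal X$.

For a small inverse polynomial $\varrho$, it is holomorphic and bounded by $C\lambda$ on the polydisc $\|z-x\|_\infty\le\varrho$. Indeed, Cauchy's estimate bounds $\partial_\alpha H_{F,u}$. Only polynomial times and polynomially many terms enter the filter, so Grönwall's inequality bounds the complex propagators by a constant.

Decrease $\varrho$ until $Cm\lambda\varrho\le\beta/2$. Let $W_F(z)$ be $W_F$ followed by the evolution generated by

$$\sum_{u,\alpha}(z_\alpha-x_\alpha)\,D_{F,u,\alpha}\big(x+t(z-x)\big),\qquad 0\le t\le1 .$$

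For $y\in\mathcal X$ in the polydisc, $W_F(y)$ is an $(r,\beta)$-evolution. By (B2) and (B3), $\psi_F(y)\approx W_F(y)\Omega$ up to a phase.

Define $\phi_F^u(z)$ from $W_F(z)$ as in Lemma 5, and set

$$\kappa_\alpha(z)(F,F')=i\sum_u\frac{\big\langle\phi_F^u(\bar z)\big|\,D_{F,u,\alpha}(\bar z)^\dagger-D_{F',u,\alpha}(z)\,\big|\phi_{F'}^u(z)\big\rangle}{\big\langle\phi_F^u(\bar z)\big|\phi_{F'}^u(z)\big\rangle}.$$

The proof of (B12) did not use Hermiticity. Thus $\kappa_\alpha$ is holomorphic on the polydisc, and $\|\kappa_\alpha(z)\|_*\le Cn\lambda$. Cauchy's estimate along rays from $x$ gives a kernel-valued polynomial $p_\alpha$ of degree at most $K$ with

$$\|\kappa_\alpha(y)-p_\alpha(y)\|_*\le Cn\lambda\,2^{-K}\qquad\text{for }\|y-x\|_\infty\le\varrho/2.\tag{B13}$$

Let $y(t)\in\mathcal X$ be a smooth path in this region, with speed at most one. Choose phases as in (B3), and put $g(F,F')=\langle\psi_F(y(t))|\psi_{F'}(y(t))\rangle$. Differentiate using (B3), and apply Lemma 5 and its conjugate transpose to each local term. This gives

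$$\dot g\approx\sum_\alpha\dot y_\alpha\,\kappa_\alpha(y)\circ g.\tag{B14}$$

The phases relating $\psi_F(y)$ to $W_F(y)\Omega$ multiply both sides of (B11) in the same way, so they do not affect this estimate.

**Moving the training points.** We construct the weights of Sec. III by the norming-set method [19]. Choose a cube $Q\subset\mathcal X$ of side $\varrho/2$ containing $x$. Put $M_0=4mK^2$, and divide $Q$ into subcubes of side $s=\varrho/(2M_0)$.

Markov's polynomial inequality gives $|\partial_\alpha p|\le(4K^2/\varrho)\sup_Q|p|$ for polynomials of degree at most $K$. Such a polynomial varies by at most $\frac12\sup_Q|p|$ within a subcube. Hence any set with one point in each subcube satisfies

$$\sup_Q|p|\le2\max_i|p(y_i)|.$$

By Hahn–Banach, evaluation at any point of $Q$ is reproduced by weights on this set with $\ell_1$ norm at most $2$.

In the concentric cube of half the side within each subcube, select $M_1=100M_0^2$ unused training points. Call all these points $y_1,\dots,y_k$. Select one more unused training point $y_0\in Q$, and move it linearly to $x$ during $t\in[0,1]$.

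Let $w$ be the solution of condition (I) with least Euclidean norm. While the points remain in their subcubes, the evaluation map on polynomials is injective, so $w$ depends smoothly on the points. Splitting them into $M_1$ sets as above and averaging the weights shows that

$$\|w\|_2\le2/\sqrt{M_1}.$$

Under (2), each $y_i$ with $i\ge1$ therefore moves by at most $\varrho/\sqrt{M_1}=s/5$. Its initial distance from the boundary of its subcube is at least $s/4$. So the solution exists for all $t\in[0,1]$.

**Conservation of the Gram kernel.** Let $g_i$ be the overlap kernel along $y_i(t)$. Then $\mathcal G=g_0\circ\cdots\circ g_k$ is the Gram kernel of the states $\bigotimes_i\psi_F(y_i(t))$. Since $k$ is polynomial and $\|g_i\|_*=1$, equation (B14) gives

$$\dot{\mathcal G}\approx\sum_\alpha\dot y_{0,\alpha}\Big[\kappa_\alpha(y_0)-\sum_{i=1}^kw_i\,\kappa_\alpha(y_i)\Big]\circ\mathcal G .$$

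The bracket vanishes when $\kappa_\alpha$ is replaced by $p_\alpha$. By (B13), it is negligible. Therefore $\mathcal G(1)\approx\mathcal G(0)$.

Lemma 4 gives one channel that takes the initial copies to the final copies, with negligible infidelity, for every $F$ in the finite subset. The bound is independent of that subset. The set of channels is compact and each fidelity constraint is closed, so one channel works for all of $\mathcal F_\Omega$.

The learner applies this channel and outputs register $0$, for which $y_0(1)=x$. Including the failure probability of Lemma 3, the trace distance from $\rho_F(x)$ is at most $e^{-c\lambda^2}\le e^{-\lambda}\le\varepsilon$.

**Counting samples.** The procedure uses polynomially many distinct training points, in prescribed cubes whose sides are at least an inverse polynomial. For a sufficiently large integer constant $C$, these points are available for every query whenever the training set meets each cell of the grid of mesh $\lambda^{-C}$ in $\mathcal X$.

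If the sampling density is at least $\mu_0$, this fails with probability at most $\lambda^{Cm}\exp(-\mu_0N\lambda^{-Cm})$. Taking

$$N=\Big\lceil\mu_0^{-1}\lambda^{Cm}\log\big(\lambda^{Cm}/\delta\big)\Big\rceil$$

proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

Write $|\vartheta\rangle=\cos\vartheta\,|0\rangle+\sin\vartheta\,|1\rangle$. The one-qubit Hamiltonian $-\gamma|\vartheta\rangle\langle\vartheta|$ has gap $\gamma$. For complex $|\vartheta|\le1$, its holomorphic extension has norm at most $\gamma\cosh2<1$.

**1. Arbitrary learners.** Put $D=\lfloor N^{1/m}\rfloor$. Since $(D+1)^m>N$, some real polynomial $p$ of degree at most $D$ in each variable vanishes at all training points and has $\max_{\mathcal X}|p|=1$. Bernstein's growth inequality, applied in each variable, bounds it by $e^{CD}$ on the complex neighborhood of $\mathcal X$.

Let $t=\min(e^{-CD},n^{-1/2})$. The families with ground states $|0\rangle^{\otimes n}$ and $|tp(x)\rangle^{\otimes n}$ are admissible and give identical data. Where $|p|=1$, their trace distance is

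$$\sqrt{1-\cos^{2n}t}\ \ge\ \sqrt n\,t/2.$$

This must be at most $2\varepsilon$, which forces $D=\Omega(\log\frac n\varepsilon)$.

For the dependence on the gap, choose a query whose first coordinate $t_0$ is at distance at least $s=1/(2N+2)$ from the first coordinates of all training points. On one qubit, use the two Hamiltonians

$$c\big[(y-t_0\pm g)\sigma^z+g\sigma^x\big],\qquad g=\gamma/(2c),$$

where $y$ is the first parameter and $c$ is a small constant. Keep the other qubits fixed.

If $g>s/2$, then $N=\Omega(\gamma^{-1})$ already. Otherwise both families are admissible. Their ground states at the query have trace distance $1/\sqrt2$. At each training point they differ by an angle of at most $4g^2/s^2$, so the full data have trace distance at most $4\sqrt N g^2/s^2$. Contractivity requires this to be at least $1/\sqrt2-2\varepsilon>1/2$. Hence $N=\Omega(\gamma^{-4/5})$.

**2. Learners that measure first.** We adapt the state-estimation bound of [20]. Take families independent of $x$, whose ground state is a product of independent Haar-random qubits. Let $\Pi_k$ project onto the symmetric subspace of $k$ qubits. Suppose the outcome with effect $E_j$ leads to the output $\sigma_j$. The average fidelity is

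$$\sum_j\operatorname{Tr}\Big[(E_j\otimes\sigma_j)\Big(\frac{\Pi_{N+1}}{N+2}\Big)^{\otimes n}\Big]\le\Big(\frac{N+1}{N+2}\Big)^n,$$

because $\Pi_{N+1}\le\Pi_N\otimes1$ and $\operatorname{Tr}\Pi_N=N+1$. The fidelity must be at least $1-\varepsilon$, so $N+2\ge n/(2\varepsilon)$.

**3. Positive kernels.** For each coordinate $\alpha$, put $\lfloor n/m\rfloor$ qubits in the state $|cx_\alpha\rangle$, with $c$ a small constant. Keep any remaining qubits fixed. By a volume count, some query is at distance at least $N^{-1/m}/4$ from all training points. Its fidelity with each training state is at most $\exp(-c'nN^{-2/m})$.

If a nonnegative combination satisfies (3), its trace is at most $1+2\varepsilon$ and its expectation in the target is at least $1-2\varepsilon$. Therefore

$$\exp(-c'nN^{-2/m})\ge\frac{1-2\varepsilon}{1+2\varepsilon}\ge e^{-5\varepsilon},$$

which gives $N=\Omega((n/\varepsilon)^{m/2})$. ∎
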